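# Optimal Accuracy Bounds for Boosting Evaluation Measures in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

AdaRank combines weak rankers that are selected directly by an evaluation measure, such as Mean Average Precision (MAP) or Normalized Discounted Cumulative Gain (NDCG). Its training accuracy bound contains uncontrolled terms and never exceeds $1-1/e$. We give bounds without these terms, for lists of any length, and prove that the accuracies they guarantee are optimal. Our algorithm, RunoffRank, weights relevant documents and merges the weak rankers by successive elimination. It ranks all training queries perfectly once the weak accuracy $\theta$ exceeds $3/4$ for MAP or $0.815\ldots$ for NDCG, and it attains the best deterministic per-query guarantee for every smaller $\theta$. On queries with many relevant documents, a randomized version raises any $\theta>0$ to $1/\lfloor1/\theta\rfloor-o(1)$ for MAP and to $1-o(1)$ for NDCG. We also treat AdaRank's own setting, in which only whole queries are weighted. With at most $r$ relevant documents per query, the largest gain in MAP that can be guaranteed there is exactly $1/(2r(r+1))$, and a similar formula holds for NDCG.

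*Key words:* Information retrieval, Learning to rank, Boosting, Evaluation measures

## 1. Introduction

A ranking model for Information Retrieval (IR) is trained on queries with labeled documents and is judged by measures such as MAP and NDCG. The direct optimization approach uses these measures during training as well.

AdaRank [12, 13] applies boosting in this way. In round $t$ it weights the $m$ training queries, obtains a weak ranker $h_t$ whose weighted measure is $\varphi(t)$, and adds a multiple of $h_t$ to the model. Xu et al. [13, Theorem 4] prove that the measures $E_i$ of the final model satisfy

$$\frac1m\sum_{i=1}^mE_i\ \ge\ 1-\prod_{t=1}^Te^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}.\tag{1}$$

The term $\delta^t_{\min}$ records how far the measure is from being additive in the scores, and the algorithm does not control it. The proof of (1) also shows that the product is at least $\frac1m\sum_ie^{-E_i}\ge1/e$. Thus (1) cannot certify an accuracy above $1-1/e$.

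Three questions arise. (1) Is there a bound in terms of $\varphi(t)$ alone that converges to one? (2) What is the best guarantee when the weak rankers are too weak for that? (3) How much can be achieved by weighting queries only? We answer them as follows.

(1) We give each relevant document its own list and weight, and we select weak rankers on these lists by the target measure. The resulting algorithm satisfies a bound of the form (1) without $\delta^t_{\min}$. The weak accuracy it needs depends neither on the list length nor on the number of relevant documents (Theorem 1).

(2) For every weak accuracy, we determine the best deterministic per-query guarantee. We also determine the best asymptotic guarantee for queries with many relevant documents (Theorems 1–3).

(3) For query weights alone, we find the exact threshold for convergence to one and the exact largest gain (Theorem 4). The gain vanishes as the number of relevant documents grows, so finer weights are necessary.

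Section 2 reviews earlier work and Section 3 fixes notation. Section 4 develops two tools, and Section 5 presents the algorithms and theorems. Section 6 discusses their scope and Section 7 concludes. The appendices contain the proofs.

## 2. Related Work

Convergence results for ranking algorithms usually concern a surrogate loss. RankBoost [6] and the multi-label boosters of Jung and Tewari [8] control pairwise errors. Chaudhuri and Tewari [4] bound MAP and NDCG losses by convex surrogates. Dery and Shmueli [5] boost label rankers and merge them by a weighted Borda count. These works do not derive a MAP or NDCG guarantee from the MAP or NDCG of the weak rankers.

The closest results concern multiclass boosting. Brukhim et al. [3] show that accuracy above $1/(k+1)$ can be boosted to a list of $k$ labels containing the true one. Theorem 2 is a ranking counterpart, in which the truth is a set of unknown size and nearly all of its members must be placed well. Bressan et al. [2] show that, for a cost on a finite label set, the levels reachable by boosting are values of zero-sum games. Our impossibility proofs use their principle of labelings that the weak learner cannot distinguish. Their theory does not evaluate these games for IR measures on lists of unbounded length.

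The reweighting analysis is due to Freund and Schapire [7]. Elimination by positional scores comes from voting theory [9]. Lemma 2 adapts the classical argument that the single transferable vote cannot eliminate the last candidate of a sufficiently large coalition [11]. In its simplest case our rule sorts by pairwise majority, which is a familiar device in ranking (compare [1]).

## 3. Learning to Rank

Each training query has a finite list of documents with grades in $\{0,1,2,\ldots\}$. A document is *relevant* if its grade is positive, and every query has one. A weak ranker scores individual documents, and ties are broken in a fixed order. Its ranking of a sublist is therefore the restriction of its ranking of the whole list. A *ranking model* maps a list of feature vectors to a permutation.

Let $D_p$ be the measure of a list whose only relevant document is at position $p$:
$$D_p=1/p\quad\text{for MAP},\qquad D_p=1/\log_2(p+1)\quad\text{for NDCG}.$$
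Both are decreasing and convex in real $p\ge1$. Put $I_K=\sum_{p\le K}D_p$ and $\theta_K=I_K/K$. The numbers $\theta_K$ decrease strictly from $1$ to $0$.

For binary labels, with relevant documents at positions $p_1<\cdots<p_r$, the measure $E$ of a query is
$$\mathrm{AP}=\frac1r\sum_{j=1}^r\frac j{p_j}\qquad\text{or}\qquad\mathrm{NDCG}=\frac1{I_r}\sum_{j=1}^rD_{p_j}.$$
Graded NDCG multiplies each discount by a gain $G(\text{grade})$, where $G$ is increasing and $G(0)=0$, and divides by the ideal value. Theorem 1 allows graded NDCG. Elsewhere the labels are binary.

The *split list* of a relevant document $d$ consists of $d$ and all documents of lower grade for the same query. In this list only $d$ is labeled relevant. A query with one relevant document is its own split list.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $m$, $R$ | Total numbers of training queries and relevant documents |
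| $\pi_t(d)$ | Position of $d$ in its split list under $h_t$ |
| $P_t$ | Weights on the lists used in round $t$ |
| $\varphi(t)$ | Measure of $h_t$ on these lists, weighted by $P_t$ |
| $\mu_t$ | Normalized weight of $h_t$ |
| $E_i$ | Measure of the final model on the whole list of query $i$ |

## 4. Run-off Framework

### 4.1. Reweighting

Consider $M$ items, where item $x$ receives a payoff $z_t(x)\in[0,1]$ in round $t$. Fix a level $b\in(0,1)$ and let $P_1$ be uniform. Suppose that $a_t$ satisfies $b<a_t<1$ and $a_t\le\sum_xP_t(x)z_t(x)$. Set

$$\alpha_t=\ln\frac{a_t(1-b)}{b(1-a_t)},\qquad P_{t+1}(x)\propto P_t(x)e^{-\alpha_tz_t(x)},\qquad\mu_t=\frac{\alpha_t}{\alpha_1+\cdots+\alpha_T}.\tag{2}$$

**Lemma 1** (after [7]). *At most $M\prod_tZ_t$ items satisfy $\sum_t\mu_tz_t(x)\le b$, where*
$$Z_t=\Big(\frac{a_t}b\Big)^b\Big(\frac{1-a_t}{1-b}\Big)^{1-b}\le e^{-2(a_t-b)^2}.$$
*If $b=1/2$, then $Z_t=\sqrt{1-(2a_t-1)^2}$.*

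### 4.2. Elimination

Let $z$ be a nonnegative, nonincreasing function of position, and let $X$ be a set of documents for one query. The procedure $\mathrm{Runoff}(X;z,K)$ repeats the following step while more than $K$ documents remain. It gives each remaining document $d$ the score
$$\sum_t\mu_t\,z(\text{position of $d$ among the remaining documents under }h_t),$$
and removes one document with the lowest score. It then returns the survivors. It does not use the labels.

**Lemma 2.** *Suppose that $\sum_{p\ge1}z(p)\le(K+1)b$. Let $Y\subseteq X$, let $L\ge1$ be an integer, and let $N_t(d)$ count the documents of $X\setminus Y$ that $h_t$ places before $d$. If*
$$\sum_t\mu_t\,z\big(L+N_t(d)\big)>b\qquad\text{for all }d\in Y,$$
*then $\mathrm{Runoff}(X;z,K)$ contains at least $\min\{L,|Y|\}$ members of $Y$.*

Appendix A proves both lemmas. One run-off protects every set $Y$ that satisfies the hypothesis. For this reason the model need not know how many documents are relevant.

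## 5. Algorithms and Accuracy Bounds

### 5.1. RunoffRank

Fix a batch size $K\ge1$, and define

$$z(p)=\frac{[D_p-D_{K+1}]_+}{1-D_{K+1}},\qquad b=\frac{\theta_{K+1}-D_{K+1}}{1-D_{K+1}},\qquad a_t=\frac{\varphi(t)-D_{K+1}}{1-D_{K+1}}.\tag{3}$$

Figure 1 shows the algorithm. Its weak learner has the same task as in AdaRank, namely to obtain a high weighted measure on given labeled lists.

> **Training.** Let $P_1$ be uniform on the $R$ split lists.
>
> **For** $t=1,\ldots,T$:
> - Obtain a weak ranker $h_t$, and put $\varphi(t)=\sum_dP_t(d)D_{\pi_t(d)}$.
> - Apply (2) with payoffs $z_t(d)=z(\pi_t(d))$.
>
> **Ranking a query.** Let $X$ be its set of documents.
>
> **While** $X$ is nonempty:
> - Append the batch $\mathrm{Runoff}(X;z,K)$ to the output, and delete it from $X$.

Figure 1: The RunoffRank algorithm.

If $\varphi(t)=1$, then $h_t$ is perfect on the training set and can be returned at once. We exclude this case.

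**Theorem 1.** *Let $E$ be MAP or graded NDCG, and suppose that $\varphi(t)>\theta_{K+1}$ for all $t$. Then, on all but at most*
$$R\prod_{t=1}^Te^{-2(\varphi(t)-\theta_{K+1})^2}$$
*training queries, the $j$-th relevant document appears within the first $Kj$ positions for every $j$, and $E_i\ge D_K$. For $K=1$,*

$$\frac1m\sum_{i=1}^mE_i\ \ge\ 1-\frac Rm\prod_{t=1}^T\sqrt{1-\gamma_t^2},\qquad\gamma_t=\frac{\varphi(t)-\theta_2}{1-\theta_2}.\tag{4}$$

The proof is in Appendix B. For MAP, $\theta_2=3/4$ and $\gamma_t=4\varphi(t)-3$. For NDCG, $\theta_2=0.815\ldots$. If $\varphi(t)\ge\theta>\theta_{K+1}$ throughout, no exceptional query remains once $T>\ln R/(2(\theta-\theta_{K+1})^2)$.

### 5.2. Sampled RunoffRank

For $K\ge2$, Theorem 1 protects every query, but its guarantee $D_K$ may be below the weak accuracy. When a query has many relevant documents, more is possible.

Fix $\theta\in(0,1)$ and an integer $\rho\ge3$. Put
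$$k=\lfloor1/\theta\rfloor,\qquad\gamma=\frac13\Big(\theta-\frac1{k+1}\Big)>0,$$
and let $C$ be the least integer with $D_{C+1}\le\gamma$. Train as in Figure 1, with (3) replaced by
$$z(p)=\mathbf1[p\le C],\qquad b=\frac1{k+1}+\gamma,\qquad a_t=b+\gamma.$$
Let $L=\max\{C,\lceil\sqrt\rho\ln\rho\rceil\}$ and $s=\lceil(k+1)\ln\rho\rceil$. Each batch is now formed in three steps.

1. Compute the shortlist $X'=\mathrm{Runoff}\big(X;\mathbf1[p<L+C],\,2(k+1)L\big)$.
2. Draw $s$ documents independently and uniformly from $X'$, and let $X''$ be the set drawn.
3. Return $\mathrm{Runoff}(X'';\mathbf1[p=1],\,k)$.

**Theorem 2.** *Suppose that $\varphi(t)\ge\theta$ for all $t$ and that $T>\ln R/(2\gamma^2)$. On every training query with at least $\rho$ relevant documents, Sampled RunoffRank satisfies*
$$\mathbb E[\mathrm{AP}]\ge\frac1k-O\Big(\frac{\ln\rho}{\sqrt\rho}\Big),\qquad\mathbb E[\mathrm{NDCG}]\ge1-\frac{\ln k+o(1)}{\ln\rho}.$$
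*The expectation is over the draws. The error terms refer to $\rho\to\infty$ with $\theta$ fixed, and they are uniform over training sets.*

The proof is in Appendix C. For example, as $\rho$ grows, a weak MAP of $0.34$ is raised to $1/2$ and a weak MAP of $0.51$ is raised to $1$. Any positive weak NDCG is raised to $1$.

### 5.3. Optimality

Call a training set *$\theta$-learnable on sublists* if, for every distribution over sublists that contain a relevant document, some feature has weighted measure at least $\theta$. This covers whole lists, split lists and every other way of deleting documents.

**Theorem 3.** *The guarantees of Theorems 1 and 2 are optimal in the following sense.*

*(a) If $\theta\le\theta_K$, there is a training set, $\theta$-learnable on sublists, on which every deterministic model has $\min_iE_i\le D_K$.*

*(b) If $\theta\le1/k$, then for every $\rho\ge3$ there is a training set, $\theta$-learnable on sublists and with at least $\rho$ relevant documents per query, on which every randomized model has expected mean accuracies*
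$$\mathrm{MAP}\le\frac1k+o(1),\qquad\mathrm{NDCG}\le1-\frac{\ln k-o(1)}{\ln\rho}.$$

The proof is in Appendix D. Part (a) with $K=2$ shows that the threshold $\theta_2$ in (4) cannot be lowered. Part (b) shows that the coefficient $\ln k$ for NDCG is exact.

### 5.4. Weighting Queries Only

We return to the setting of (1), in which $P_t$ weights whole queries and $\varphi(t)$ has exactly its meaning in AdaRank. Suppose that every query has at most $r$ relevant documents, and put
$$\Delta=\frac1{2r(r+1)}\quad\text{for MAP},\qquad\Delta=\frac{D_r-D_{r+1}}{2I_r}\quad\text{for NDCG}.$$

**Theorem 4.** *(a) Suppose that $\gamma_t=1-(1-\varphi(t))/\Delta$ lies in $(0,1)$ for all $t$. Apply (2) to the queries, with payoff $1$ if $h_t$ ranks the query perfectly and $0$ otherwise, $b=1/2$ and $a_t=(1+\gamma_t)/2$. Rank as in Figure 1 with $K=1$. Then*
$$\frac1m\sum_{i=1}^mE_i\ \ge\ 1-\prod_{t=1}^T\sqrt{1-\gamma_t^2}.$$

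*(b) For every $\theta\in(0,1]$ there is a training set with $r$ relevant documents per query such that, under all query weights, some feature has weighted measure at least $\theta$, while every model has mean accuracy below $\theta+\Delta$. For $\theta=1-\Delta$, the set can be chosen so that every model has mean accuracy at most $\theta$.*

The proof is in Appendix E. Thus $1-\Delta$ is the exact threshold for convergence to one. Also, the supremum over $\theta$ of the gain that can be guaranteed is exactly $\Delta$: part (b) bounds it, and part (a) approaches the bound as $\theta$ decreases to $1-\Delta$.

### 5.5. Summary of Bounds

Table 2: Best guarantees on MAP from weak accuracy $\theta$.

| Lists weighted | Queries | Weak accuracy | Guarantee |
|---|---|---|---|
| Whole | At most $r$ relevant | $\theta>1-\Delta$ | $1$ |
| Whole | At most $r$ relevant | Any $\theta$ | Below $\theta+\Delta$ |
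| Split | Arbitrary | $\theta_{K+1}<\theta\le\theta_K$ | $1/K$ on every query (deterministic) |
| Split | At least $\rho$ relevant | $\frac1{k+1}<\theta\le\frac1k$ | Tends to $1/k$ as $\rho\to\infty$ |

With ten relevant documents per query, for instance, query weighting needs a weak MAP above $219/220$ to guarantee perfect rankings. On split lists, any weak MAP above $3/4$ suffices.

## 6. Discussions

The term $\delta^t_{\min}$ cannot be removed for AdaRank itself. Take $m\ge2$ queries, each with one relevant document among $n\ge2$. Let feature $j$ give irrelevant documents the score $0$. Let it give the relevant document of query $i$ the score $1$ if $i\ne j$, and $-W$ if $i=j$. The best feature is one with the least $P_t(j)$, so $\varphi(t)\ge1-1/m$. Since AdaRank has $P_t(j)\ge1/(em)$, its coefficients lie between two positive constants independent of $W$. For fixed $T\ge m$ and large $W$, selecting feature $j$ therefore puts the relevant document of query $j$ last for the rest of the run. The queries not yet affected have the least weights, so the first $m$ rounds select all features. The final accuracy is $D_n$, which is arbitrarily small although $\varphi(t)$ is arbitrarily close to one.

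The hypothesis of Theorems 1 and 2 concerns split lists. For MAP it is stronger than the same numerical hypothesis on whole lists, and Theorem 4 shows that some strengthening is unavoidable. It does not make an individual weak ranker strong. A ranker may put a fraction $\theta$ of many relevant documents first and the rest at the end of a very long list. Its mean measure is then about $\theta$ on both kinds of lists.

Wang et al. [10] show that NDCG tends to one for every ranker when the list grows and the proportion of relevant documents stays fixed. Theorem 2 has no such condition and allows arbitrarily many irrelevant documents.

## 7. Conclusion and Future Work

We have replaced the AdaRank bound by bounds without uncontrolled terms, and shown that their thresholds and limiting accuracies are optimal. The results concern worst-case training accuracy, and we have not tested the algorithms on benchmark data. It remains open whether the sampling in Theorem 2 can be removed, and what the best error term for MAP is at finite $\rho$.

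## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The number of items in question is at most
$$\sum_xe^{\sum_t\alpha_t(b-z_t(x))}=M\prod_t\sum_xP_t(x)e^{\alpha_t(b-z_t(x))}.$$
We have $\alpha_t>0$, and $e^{-\alpha z}\le1-z+ze^{-\alpha}$ for $z\in[0,1]$. Hence factor $t$ is at most
$$e^{\alpha_tb}\big(1-a_t+a_te^{-\alpha_t}\big)=e^{\alpha_tb}\,\frac{1-a_t}{1-b}=Z_t.$$
The number $-\ln Z_t$ is the relative entropy between the Bernoulli laws with means $b$ and $a_t$. By Pinsker's inequality it is at least $2(a_t-b)^2$. The formula for $b=1/2$ follows by substitution. ∎

**Proof of Lemma 2.** The scores of the remaining documents sum to at most $(K+1)b$. A removal takes place only when at least $K+1$ documents remain, so the removed document has score at most $b$.

Suppose that at most $L$ members of $Y$ remain. Under $h_t$, each of them, say $d$, is preceded by at most $L-1$ members of $Y$ and at most $N_t(d)$ other documents. Its score therefore exceeds $b$, and it is not removed. ∎

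## B. Proof of Theorem 1

**Proof.** By (3), $\sum_dP_t(d)z(\pi_t(d))\ge a_t$ and $a_t-b\ge\varphi(t)-\theta_{K+1}>0$. Call a query *good* if all its relevant documents satisfy $\sum_t\mu_tz(\pi_t(d))>b$. By Lemma 1, at most $R\prod_tZ_t$ queries are not good.

Fix a good query and a grade $g\ge1$, and let $Y_g$ be its set of documents of grade at least $g$. Let $X$ be the set of documents not yet output at some stage. For $d\in X\cap Y_g$, every document of $X\setminus Y_g$ belongs to the split list of $d$. Thus $1+N_t(d)\le\pi_t(d)$. Moreover, (3) gives $\sum_pz(p)=(K+1)b$. Lemma 2 applies with $Y=X\cap Y_g$ and $L=1$.

Every batch therefore contains a member of $Y_g$ until $Y_g$ is exhausted. Since batches have at most $K$ documents, the $j$-th member of $Y_g$ is at position at most $Kj$. For $g=1$ this proves the claim about positions and gives $\mathrm{AP}\ge1/K$.

For NDCG, put $y=\log_2(j+1)\ge1$. The convex function $x\mapsto(1+x)^y$ equals $1$ at $0$ and $1+j$ at $1$. Hence $(1+K)^y\ge1+Kj$, that is, $D_{Kj}\ge D_KD_j$. The unnormalized measure is then at least
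$$\sum_{g\ge1}\big(G(g)-G(g-1)\big)\sum_{j\le|Y_g|}D_{Kj}\ \ge\ D_K\sum_{g\ge1}\big(G(g)-G(g-1)\big)I_{|Y_g|}.$$
The last sum is the ideal value, so $E_i\ge D_K$.

For $K=1$ we have $D_K=1$, $b=1/2$ and $2a_t-1=\gamma_t$. Lemma 1 now gives (4). ∎

## C. Proof of Theorem 2

**Proof.** *Training.* Since $\mathbf1[p\le C]\ge D_p-\gamma$, the weighted payoff in every round is at least $\theta-\gamma=a_t$. By Lemma 1 and the choice of $T$, every relevant training document satisfies

$$\sum_t\mu_t\mathbf1[\pi_t(d)\le C]>\frac1{k+1}+\gamma.\tag{5}$$

*One batch.* Condition on the earlier batches, and suppose that $X$ contains at least $L$ relevant documents. The positional scores in step 1 sum to $L+C-1\le2L$. Apply Lemma 2 at level $1/(k+1)$, with $Y$ the set of relevant documents in $X$. Its hypothesis follows from (5), because $\pi_t(d)\le C$ implies $L+N_t(d)<L+C$. Thus $X'$ contains at least $L$ relevant documents, and $L\le|X'|\le2(k+1)L$. The probability that no relevant document is drawn is at most $e^{-s/(2k+2)}\le\rho^{-1/2}$.

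Now fix one of the $s$ draws, and condition on its being a relevant document $d$. Call round $t$ *spoiled* if $\pi_t(d)\le C$ and some drawn irrelevant document precedes $d$ under $h_t$. If $\pi_t(d)\le C$, fewer than $C$ irrelevant documents precede $d$. Each other draw hits one of them with probability at most $C/L$. The expected $\mu$-weight of the spoiled rounds is therefore at most $sC/L$. By Markov's inequality, this weight reaches $\gamma$ with probability at most $sC/(\gamma L)$.

Take a union bound over the draws, and put
$$\varepsilon=\rho^{-1/2}+\frac{s^2C}{\gamma L}=O\Big(\frac{\ln\rho}{\sqrt\rho}\Big).$$
With probability at least $1-\varepsilon$, the following two statements hold:

- $X''$ contains a relevant document.
- By (5), each relevant document of $X''$ precedes all irrelevant documents of $X''$ in rounds of total weight above $1/(k+1)$.

In that event Lemma 2, with $L=1$ there and level $1/(k+1)$, shows that the batch contains a relevant document.

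*The whole ranking.* Assume that $\rho$ is large enough that $\varepsilon<1$ and $L<\rho$. Let the query have $r\ge\rho$ relevant documents, and let $j\le r-L$. Until $j$ relevant documents have been output, at least $L$ remain. The expected number of batches needed to output $j$ of them is thus at most $j/(1-\varepsilon)$. Hence
$$\mathbb E[p_j]\le\kappa j,\qquad\kappa=k/(1-\varepsilon).$$
Jensen's inequality gives $\mathbb E[j/p_j]\ge1/\kappa$, so
$$\mathbb E[\mathrm{AP}]\ge\frac{(1-\varepsilon)(1-L/\rho)}k.$$
This is the first claim.

For NDCG, Jensen's inequality gives $\mathbb E[D_{p_j}]\ge D_{\kappa j}$ for $j\le r-L$. The identity

$$D_j-D_p=D_jD_p\log_2\frac{p+1}{j+1}\tag{6}$$

implies $D_j-D_{\kappa j}\le D_j^2\log_2\kappa$. Therefore
$$1-\mathbb E[\mathrm{NDCG}]\le\frac{\log_2\kappa}{I_r}\sum_{j\le r}D_j^2+\frac L{I_r}.$$
Since $I_r\sim rD_r$ and $\sum_{j\le r}D_j^2\sim rD_r^2$, the first term is at most $(1+o(1))\ln\kappa/\ln\rho$, uniformly in $r\ge\rho$. The second is at most $L/I_\rho=o(1/\ln\rho)$. Finally, $\ln\kappa=\ln k+o(1)$. ∎

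## D. Proof of Theorem 3

**Proof.** In both constructions all queries have the same list of feature vectors. A deterministic model thus uses one permutation for all of them. Bounds on its mean accuracy extend to randomized models by averaging.

(a) Take $K$ documents and $K$ queries, where only document $i$ is relevant to query $i$. Let the features induce the $K$ cyclic shifts of the list. On every query, the mean measure of the features is $\theta_K$, and deleting irrelevant documents cannot lower it. The set is therefore $\theta_K$-learnable on sublists. Any permutation puts some document last, and the corresponding query has measure $D_K$.

(b) Let $n=\lceil\rho\ln\rho\rceil$, and take $k$ disjoint groups of $n$ numbered documents. In a query of type $(i,x)$, where $1\le i\le k$ and $\rho\le x\le n$, the first $x$ documents of group $i$ are relevant. Give this type the frequency
$$\frac1{kH(x+1)},\qquad H=\sum_{x=\rho}^n\frac1{x+1}=\ln(n/\rho)+o(1).$$
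These frequencies are rational, so a finite training set realizes them.

Feature $i$ ranks group $i$ first, in numerical order. It is perfect on every sublist of every query of type $(i,x)$. Under any distribution on sublists, some $i$ has weight at least $1/k$. The set is therefore $(1/k)$-learnable on sublists.

Consider any permutation, and let $p_{i1}<\cdots<p_{in}$ be the positions of group $i$. Sorting each group within its positions does not hurt any query, so assume that this has been done. We have $\sum_{x\ge u}1/(x(x+1))=1/u$ and $j\le p_{ij}$. Hence

$$\begin{aligned}\mathrm{MAP}&=\frac1{kH}\sum_{i=1}^k\sum_{x=\rho}^n\frac1{x(x+1)}\sum_{j\le x}\frac j{p_{ij}}\ \le\ \frac1{kH}\sum_{i,j}\frac j{\max\{j,\rho\}\,p_{ij}}\\&\le\frac1{kH}\sum_{p=1}^{kn}\frac1{\max\{p,\rho\}}\ \le\ \frac{1+\ln(kn/\rho)}{kH}=\frac1k+o(1).\end{aligned}\tag{7}$$

For NDCG, fix a type $(i,x)$ and put $p'_j=\min\{p_{ij},ekj\}$, so that $j\le p'_j\le ekn$. By (6) and $I_x\le x\theta_\rho$,

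$$1-\mathrm{NDCG}\ \ge\ \frac{D_{ekn}^2}{\theta_\rho\ln2}\cdot\frac1x\sum_{j\le x}\ln\frac{p'_j+1}{j+1}.\tag{8}$$

The first factor is $(1+o(1))/\ln\rho$ and does not depend on the type. Moreover,
$$\ln\frac{p'_j+1}{j+1}\ \ge\ \ln\frac{p'_j}j-\frac1j\ \ge\ \ln k+1-\frac{kj}{p_{ij}}-\frac1j.$$
The last step is immediate if $p'_j=ekj$. Otherwise it follows from $\ln u\ge1-1/u$.

The second factor of (8) is thus at least $\ln k+1-k\cdot\mathrm{AP}-o(1)$, uniformly in $x\ge\rho$. By (7), its mean over the queries is at least $\ln k-o(1)$. ∎

## E. Proof of Theorem 4

**Proof.** (a) Suppose that a query with $s\le r$ relevant documents is ranked imperfectly. Then $p_s\ge s+1$. The loss $1-E$ is at least $1/(s(s+1))$ for AP and at least $(D_s-D_{s+1})/I_s$ for NDCG. In both cases it is at least $2\Delta$.

The queries ranked perfectly by $h_t$ therefore have weight at least $1-(1-\varphi(t))/(2\Delta)=a_t$. By Lemma 1, all but at most $m\prod_t\sqrt{1-\gamma_t^2}$ queries are ranked perfectly in rounds of total weight above $1/2$. Such queries are good in the sense of Appendix B with $K=1$, so they have $E_i=1$.

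(b) Write the measure as $S^{-1}\sum_{j\le r}c_jD_{p_j}$, where $(c_j,S)=(j,r)$ for AP and $(c_j,S)=(1,I_r)$ for NDCG. Then $\Delta=c_r(D_r-D_{r+1})/(2S)$. Put $u=r-1$.

*The training sets.* For $n\ge u$ and $\ell\ge1$, take $n$ *head* documents and $\ell$ *tail* documents, with one feature for each permutation. Include one query for each labeling with $u$ relevant head documents and one relevant tail document. All queries have the same feature vectors. If $r=1$, we use only $n=0$.

Let $U_n$ be the mean of $\sum_{j\le u}c_jD_{p_j}$ over all $u$-subsets of the first $n$ positions, and define
$$A(n,\ell)=\frac1\ell\sum_{j=1}^\ell D_{n+j},\qquad v(n,\ell)=\frac{U_n+c_rA(n,\ell)}S.$$
A uniformly random permutation with the head first has expected measure $v(n,\ell)$ on every query. Under any query weights, some feature therefore reaches $v(n,\ell)$. Also, every permutation with the head first has mean accuracy exactly $v(n,\ell)$.

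*Step 1: putting the head first is optimal when $\ell\ge\ell_n$.* Here $\ell_u=1$, and for $n>u\ge1$,
$$\ell_n=\Big\lceil\frac{n(u+1)-u}{u^2}\Big\rceil\quad\text{for AP},\qquad\ell_n=\lceil n/u\rceil\quad\text{for NDCG}.$$
If $n=u$, all head documents are relevant and the claim is clear. Otherwise put $w=u/n$. For NDCG it is optimal to sort by frequency of relevance, and $w\ge1/\ell$.

For AP, let $y$ be the labeling of a uniformly random query. Consider adjacent documents $d,d'$ preceded by a set $Q$, and let $y(Q)$ count the relevant members of $Q$. Comparing the two orders shows that placing $d$ first is at least as good exactly when
$$\mathbb E\big[y_d(1+y(Q))\big]\ge\mathbb E\big[y_{d'}(1+y(Q))\big].$$
Let $d$ be in the head and $d'$ in the tail, and let $Q$ contain $h\le n-1$ head documents. It suffices that
$$w\Big(1+h\,\frac{u-1}{n-1}\Big)\ge\frac{1+hw}\ell.$$
Both sides are affine in $h$. At $h=0$ the condition is $\ell\ge n/u$. At $h=n-1$ it is $\ell\ge(n(u+1)-u)/u^2$, which implies the former condition. Adjacent exchanges now prove the claim. Thus no model exceeds mean accuracy $v(n,\ell)$ when $\ell\ge\ell_n$.

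*Step 2: consecutive values are within $\Delta$.* By convexity of $D$ and $n+1\ge r$,
$$A(n,\ell)-A(n,\ell+1)=\frac1{\ell(\ell+1)}\sum_{j=1}^\ell j\,(D_{n+j}-D_{n+j+1})\le\frac{D_r-D_{r+1}}2.$$
As $\ell$ grows, $v(n,\ell)$ therefore decreases to $U_n/S$ in steps of at most $\Delta$.

*Step 3: the ranges for consecutive $n$ overlap.* We show that

$$U_{n-1}-U_n\le c_rA(n,\ell_n)\qquad(n>u\ge1).\tag{9}$$

For AP, pass from $n-1$ to $n$ by inserting an irrelevant document in a uniformly random place. The $j$-th relevant document moves down with probability $p_j/n$, and then loses $j/(p_j(p_j+1))$. Hence
$$U_{n-1}-U_n=\frac1n\,\mathbb E\sum_{j\le u}\frac j{p_j+1}\le\frac{u^2}{n(u+1)}.$$
On the other hand, $(\ell_n+1)/2\le n(u+1)/(2u^2)+1\le n(2u+1)/u^2$. Jensen's inequality gives
$$c_rA(n,\ell_n)\ge\frac{u+1}{n+(\ell_n+1)/2}\ge\frac{u^2}{n(u+1)}.$$

For NDCG, we first show that $I_{n-1}\le\frac53(n-1)D_n$ for $n\ge2$. For $n=2,\ldots,7$, the ratios $I_{n-1}/((n-1)D_n)$ are, to three decimals,
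$$1.585,\quad1.631,\quad1.649,\quad1.655,\quad1.655,\quad1.652.$$
For $n\ge7$ we have $(n+1)\ln(n+1)\ge(5n-2)/2$, since this holds at $7$ and the left side grows faster. Consequently
$$\frac{D_n}{D_{n+1}}\le1+\frac1{(n+1)\ln(n+1)}\le\frac{5n}{5n-2}.$$
The bound for $n$ then gives $I_n\le\frac{5n-2}3D_n\le\frac53nD_{n+1}$, which completes the induction.

Now $U_n=u\theta_n$, $\ell_n\le n$, and $(2n+1)^2\le(n+1)^3$ for $n\ge2$. Hence
$$U_{n-1}-U_n=\frac un(\theta_{n-1}-D_n)\le\frac23D_n\le D_{2n}\le A(n,\ell_n).$$
This proves (9).

*Step 4: choice of the training set.* Let $n\ge u$ be the least integer with $U_n<\theta S$. It exists because $U_n\le u^2\theta_n\to0$ for $u\ge1$, and $U_0=0$ for $u=0$. If $n=u$, then $v(n,\ell_n)=1$. Otherwise (9) gives $v(n,\ell_n)\ge U_{n-1}/S\ge\theta$.

By Step 2, there is a largest $\ell\ge\ell_n$ with $v(n,\ell)\ge\theta$, and it satisfies $v(n,\ell)<\theta+\Delta$. By Step 1, the corresponding training set has the required properties. Finally, $v(u,2)=1-\Delta$, which proves the last assertion. ∎
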